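\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}_{*}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cn}{\hat{\mathcal{C}}_{n}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Efficient Simultaneous Inference for\\ Conditional Distributions of Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies confidence bands for the Makarov bounds on the distribution of treatment effects given $d$ continuous covariates. Given a bound on second derivatives, we construct bands that are valid in finite samples, jointly over all effect sizes and covariate values, and that shrink at the rate $(\log n/n)^{2/(d+4)}$. We determine the locally minimax first-order position of each endpoint at every regular data generating process. One band attains all of these efficiency bounds, as well as the exact global minimax constant. The optimizers in the Makarov bounds need not be unique, and ties can make the efficient band for the identified set strictly shorter. The coverage and local efficiency results extend to an endogenous treatment under stochastic dominance, for which we also sharpen the upper bound.
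\end{abstract}

\section{Introduction}

This paper studies inference on the distribution of treatment effects in subpopulations defined by continuous covariates. The two potential outcomes are never observed together, so the data only place this distribution between the \emph{Makarov bounds} (\citet{Mak82}, \citet{Rus82}, \citet{FP10}). Each bound is the value of an optimization problem over outcome levels. When the optimizer is not unique, the bound is in general a nondifferentiable functional of the marginal distributions.

Our starting point is \citet{Lee21}. His Theorems 4.2--4.5 give the limiting distributions of Kolmogorov--Smirnov statistics for kernel estimators of the bounds and justify a bootstrap for them. They build on \citet{FS19} and \citet{FGP23} and allow for multiple optimizers. The resulting bands are uniform in the effect size $\delta$, but they concern a single covariate value $x$, and uniformity in $x$ is listed there as a problem for future work. They are also asymptotic, rely on undersmoothing, and come with no optimality statement.

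We construct bands that are uniform in $(\delta,x)$ and show that they are efficient. The bands are projections of one confidence set, obtained by inverting local likelihood ratio tests. There are three results.

First, coverage holds in every sample size and for every data generating process (DGP) in the smoothness class. The bands lie within a multiple of $\rho_n=(\log n/n)^{2/(d+4)}$ of the true bounds (Theorem \ref{thm:cover}). Although they cover all $x$, they are therefore shorter, by a power of $n$, than bands for one $x$ that undersmooth by a power of $n$.

Second, and this is the main result, we find an interval $J_n(\delta,x)$ with two properties, both up to $o(\rho_n)$. Our band is contained in it (Theorem \ref{thm:upper}), and every valid band must contain it in a local minimax sense (Theorem \ref{thm:lower}). Both statements are uniform in $\delta$ and over a class of DGPs that includes ties and near ties. The lower bound persists for procedures that cover only the true distribution at one $\delta$. To first order, nothing is thus lost by covering all $\delta$ or by covering the whole identified set.

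Third, we compute constants. The band has the exact minimax length (Theorem \ref{thm:minimax}). Under ties, its outer endpoint can be strictly better than any endpoint obtained by optimizing over confidence limits for the objective function. In the example of Section \ref{sec:ties}, the gain is a factor of $2^{2/(d+4)}$.

These results have a price. A bound on the second derivatives must be specified, as is usual for uniformly valid nonparametric inference (\citet{Low97}, \citet{AK18}).\footnote{If the bound is unknown, one can let it grow slowly with $n$. See the discussion after Theorem \ref{thm:cover}.} The coverage probability is at least the nominal level but need not converge to it, and efficiency is a first-order statement.

This paper is related to two strands of the literature. The first concerns inference on bounds. Simultaneous validity alone can be obtained by projecting uniform bands of the type in \citet{CCK14}, or, as \citet{Lee21} observes, by adapting \citet{CLR13}. Neither route determines the shortest band. \citet{IO26} extend the intervals of \citet{IM04} to functions. They assume asymptotically linear estimators of the bounds, a property that plug-in estimators generally lose under ties. \citet{DL26} give finite-sample bands for the effect distribution of a finite experimental population, and \citet{MFS24} study point estimation of conditional Makarov bounds. To our knowledge, no efficiency bound for bands on conditional Makarov bounds was previously available. Our results are compatible with the impossibility theorems of \citet{HP12}, because the irregularity studied there occurs at the scale of the pointwise noise, which is of order $\rho_n/\sqrt{\log n}$.

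The second strand concerns exact constants in nonparametric statistics, and we borrow several ideas from it. Lower bounds based on many localized perturbations, and the link with optimal recovery, come from \citet{Kor93} and \citet{Don94}. Bands obtained by inverting scans of local tests appear in \citet{Dum03} and \citet{DKM09}. The optimality of likelihood ratio tests on a large deviation scale goes back to \citet{Hoe65} and was brought to moment inequalities by \citet{Can10}. Our problem differs in that the parameter at each $x$ is infinite-dimensional and the target is a nondifferentiable functional of it.

Section \ref{sec:id} describes the model, Section \ref{sec:band} the bands, and Section \ref{sec:theory} their properties. Section \ref{sec:ties} examines ties, and Section \ref{sec:concl} concludes. Proofs are collected in the Appendix.

We use the following notation. The extended real line is $\bar\R$, and $\vol$ is Lebesgue measure. Matrices carry the operator norm. For an interval $J$, the set of points within distance $t$ of $J$ is $J\oplus t$. A function $v$ has \emph{curvature at most} $A$ if it is continuous and both $v+A|\cdot|^2/2$ and $-v+A|\cdot|^2/2$ are convex on every segment in its domain. For a twice continuously differentiable function on an open set, this means $\|\nabla^2v\|\le A$.

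\section{Model and Identification}\label{sec:id}

\subsection{Bounds Under Unconfoundedness}

Let $D\in\{0,1\}$ be the treatment, $Y_1$ and $Y_0$ the potential outcomes, and $X$ a vector of covariates with compact support $\X\subset\R^d$. The potential outcomes are continuously distributed given $(D,X)$, and we observe $(Y,D,X)$ with $Y=Y_D$. A model specifies the law of $(Y_0,Y_1,D)$ given $X=x$ for every $x\in\X$. Write
\[
p(x)=\Pr(D=1|X=x),\qquad F_j(y|x)=\Pr(Y\le y|D=j,X=x),
\]
and suppose that $0<p(x)<1$. The parameter of interest is $F_{\Delta|X}(\delta|x)=\Pr(Y_1-Y_0\le\delta|X=x)$. For bounded functions $A$ and $B$ on $\bar\R$, define
\[
L(\delta;A,B)=\sup_{y\in\bar\R}\{A(y)-B(y-\delta)\},\qquad
U(\delta;A,B)=1+\inf_{y\in\bar\R}\{A(y)-B(y-\delta)\}.
\]

\begin{proposition}[\citet{Mak82}; Lemma 2.1 in \citet{FP10}]\label{prop:mak}
If $Y_1$ and $Y_0$ have continuous distribution functions $A$ and $B$, then $L(\delta;A,B)\le\Pr(Y_1-Y_0\le\delta)\le U(\delta;A,B)$.
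\end{proposition}

\begin{assumption}\label{as:unc}
$(Y_0,Y_1)$ is independent of $D$ given $X$.
\end{assumption}

Under Assumption \ref{as:unc}, $F_j(\cdot|x)$ is the conditional distribution function of $Y_j$. Hence $F_{\Delta|X}(\delta|x)$ lies between
\[
L(\delta|x)=L(\delta;F_1(\cdot|x),F_0(\cdot|x))\quad\text{and}\quad U(\delta|x)=U(\delta;F_1(\cdot|x),F_0(\cdot|x)).
\]

\subsection{Bounds with an Endogenous Treatment}

Let $F_{j|j'}(\cdot|x)$ be the distribution function of $Y_j$ given $D=j'$ and $X=x$. The next condition combines the two dominance assumptions of \citet{Lee21}.

\begin{assumption}\label{as:fsd}
For $j\in\{0,1\}$, $F_{j|1}\le F_{j|0}$ and $F_{1|j}\le F_{0|j}$.
\end{assumption}

\begin{theorem}\label{thm:id}
Under Assumption \ref{as:fsd}, $F_1\le F_0$ and $L(\delta|x)\le F_{\Delta|X}(\delta|x)\le U^e(\delta|x)$, where
\[
U^e(\delta|x)=p(x)\,U(\delta;F_1(\cdot|x),F_1(\cdot|x))+(1-p(x))\,U(\delta;F_0(\cdot|x),F_0(\cdot|x)).
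\]
Neither bound can be improved at any $(\delta,x)$.
\end{theorem}

The lower bound is that of \citet{Lee21}. His upper bound is $U(\delta;\bar F,\bar F)$ with $\bar F=pF_1+(1-p)F_0$, which is at least $U^e$ by concavity. For example, let $p=1/2$, and let $F_0$ and $F_1$ be uniform on $[0,1]$ and $[2,3]$. At $\delta=-1$, his bound is $1/2$ and $U^e=0$. The improvement applies to $D$ the familiar principle that averaging conditional Makarov bounds tightens them (\citet{FP10}, \citet{FR19}).

\section{Construction of Confidence Bands}\label{sec:band}

\subsection{Parameter Space}

We regard $F=(p,F_0,F_1)$ as one function $F(\iota|x)$ on $\Y\times\X$, where $\Y=\{*\}\cup(\{0,1\}\times\bar\R)$. Thus $F(*|x)=p(x)$ and $F((j,y)|x)=F_j(y|x)$. We write $F(x)$ for $F(\cdot|x)$ and give it the supremum norm. Fix $\Lambda>0$. Let $\F$ be the set of triples such that $p$ takes values in $[0,1]$, each $F_j(\cdot|x)$ is a continuous distribution function, and each $F(\iota|\cdot)$ has curvature at most $\Lambda$. By P\'olya's theorem, the $F_j$ are then jointly continuous.

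A \emph{Lipschitz family} is a collection $(\Psi_\delta)$ of real functionals of $F(x)$ that share one Lipschitz constant on the ball of radius 2. The index $\delta$ may range over any Borel subset of a Euclidean space, and $\Psi$ is jointly measurable. The bounds $L$, $U$ and $U^e$ are Lipschitz families.

\subsection{Test Inversion Procedure}

Let $n\ge2$ and $\alpha\in(0,1)$, and let $k=k_n$ be a power of two. Put
\[
h=(\log n/n)^{1/(d+4)},\qquad\rho=\rho_n=h^2 .
\]
For a candidate $G=(p^G,G_0,G_1)\in\F$, a set $Q\subset\R^d$ and an interval $I=(y,y']$, define observed and expected counts by
\begin{align*}
n_j(Q)&=\#\{i:X_i\in Q,\ D_i=j\},&
\nu_j^G(Q)&=\sum_{i:X_i\in Q}p^G(X_i)^j(1-p^G(X_i))^{1-j},\\
n_j(Q,I)&=\#\{i:X_i\in Q,\ D_i=j,\ Y_i\in I\},&
\nu_j^G(Q,I)&=\sum_{i:X_i\in Q,\,D_i=j}\{G_j(y'|X_i)-G_j(y|X_i)\}.
\end{align*}
For $I\subset[0,1]$, the rank count is $r_j^G(Q,I)=\#\{i:X_i\in Q,\ D_i=j,\ G_j(Y_i|X_i)\in I\}$. Let $\varphi(a,b)=a\log(a/b)-a+b$, with $\varphi(0,b)=b$ and $\varphi(a,0)=\infty$ for $a>0$.

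\paragraph{Procedure}
\begin{enumerate}
\item Let $\kappa=\sqrt2+\{\log(8n^{2d+3}/\alpha)\}^{1/2}$. Retain $G$ if, for both $j$, all axis-parallel rectangles $Q$ and all $I=(y,y']$ with $y<y'$ in $\bar\R$,
\begin{equation}\label{eq:screen}
\Big|\sqrt{n_j(Q)}-\sqrt{\nu_j^G(Q)}\Big|\le\kappa,\qquad
\Big|\sqrt{n_j(Q,I)}-\sqrt{\nu_j^G(Q,I)}\Big|\le\kappa .
\end{equation}
\item Partition $\R^d$ into the half-open cubes of the lattice $(h/k)\mathbb Z^d$, called \emph{small cubes}. Partition $[0,1]$ into intervals $I_1,\dots,I_k$ of equal length, closed on the right. A \emph{window} is a cube $W=z+h[-k,k)^d$, with $z\in h\mathbb Z^d$, that meets $\X$. Summing over the small cubes $Q\subset W$, compute
\[
T(W;G)=\sum_{Q\subset W}\sum_{j=0}^1\Big\{\varphi\big(n_j(Q),\nu_j^G(Q)\big)+\sum_{l=1}^k\varphi\big(r_j^G(Q,I_l),n_j(Q)/k\big)\Big\}.
\]
\item Let $M$ be the number of windows, $K=2k(2k^2)^d$, and
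\[
t_n=\min_{0<\lambda<1}\frac1\lambda\Big\{\log\frac{2M}{\alpha}+K\log\frac2{1-\lambda}\Big\}.
\]
The confidence set $\Cn$ consists of the retained $G\in\F$ with $\max_WT(W;G)\le t_n$.
\item For a Lipschitz family, let $\hat J_n(\delta,x)$ be the smallest closed interval containing $\{\Psi_\delta(G(x)):G\in\Cn\}$. It is empty if $\Cn$ is empty.\footnote{The space $\F$ is Polish in the uniform norm and the constraints are Borel, so the events considered below are universally measurable. Competing bands are assumed to have jointly measurable endpoints.}
\end{enumerate}

Superscripts indicate the family, as in $\hat J_n^L$. Step 1 determines the rate and rules out candidates that oscillate in $y$, while Steps 2 and 3 determine the constant. No optimizer or directional derivative is estimated.

\section{Finite-Sample and Asymptotic Theory}\label{sec:theory}

\subsection{Inference Under Unconfoundedness}

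Fix a compact subset $\X_0$ of the interior of $\X$. Fix also $\underline p>0$, $\Lambda_0\in[0,\Lambda)$, and a nonnegative function $\varpi$ with $\varpi(t)\to0$ as $t\downarrow0$.

\begin{assumption}\label{as:iid}
The observations $(Y_i,D_i,X_i)$, $i\le n$, are i.i.d., and $F\in\F$.
\end{assumption}

\begin{assumption}\label{as:design}
(i) $X$ has a continuous and positive density $f$ on $\X$; (ii) $\underline p\le p\le1-\underline p$; (iii) $k_n\to\infty$ and $k_n^{2d+1}=o(\log n)$.
\end{assumption}

\begin{assumption}\label{as:reg}
(i) $2\underline p\le p\le1-2\underline p$; (ii) on the interior of $\X$, each $F(\iota|\cdot)$ has a Hessian $H(\iota,x)$ with $\|H(\iota,x)\|\le\Lambda_0$ and $\|H(\iota,x)-H(\iota,x')\|\le\varpi(|x-x'|)$.
\end{assumption}

We hold $f$ fixed and write $P_F$ for the law of the sample, $q_1=fp$ and $q_0=f(1-p)$. Let $\F_+$ be the set of $F\in\F$ that satisfy Assumption \ref{as:design}(ii). Let $\F_r$ be the set of $F\in\F$ that satisfy Assumption \ref{as:reg}, and call them \emph{regular}. Regularity is used only for local efficiency. None of the assumptions restricts the optimizers or requires the outcomes to have densities.

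\begin{theorem}\label{thm:cover}
(i) Under Assumption \ref{as:iid}, $P_F(F\in\Cn)\ge1-\alpha$ for every $n\ge2$. On this event, $\Psi_\delta(F(x))\in\hat J_n(\delta,x)$ for all families, all $\delta$ and all $x\in\X$. If Assumption \ref{as:unc} also holds, then on the same event
\[
\min\hat J_n^L(\delta,x)\le F_{\Delta|X}(\delta|x)\le\max\hat J_n^U(\delta,x)\quad\text{for all }(\delta,x)\in\R\times\X .
\]
(ii) Under Assumptions \ref{as:iid} and \ref{as:design}, there is a constant $C$, not depending on $\Lambda$, such that
\[
\sup_{G\in\Cn}\sup_{x\in\X_0}\|G(x)-F(x)\|\le(C+d\Lambda)\rho
\]
with probability tending to one, uniformly in $\Lambda$ and $F\in\F_+$.
\end{theorem}

Suppose, as in \citet{Lee21}, that the second derivatives are bounded by an unknown constant. Taking $\Lambda=\Lambda_n\to\infty$ then gives coverage for all large $n$, with bands of length $O_p(\Lambda_n\rho)$ on $\X_0$. His bands have length of order $(nb^d)^{-1/2}$ for a bandwidth $b$ with $nb^{d+4}\to0$. This is larger by a power of $n$ if, for example, $\Lambda_n=\log n$ and $b=n^{-a}$ with $a>1/(d+4)$. From now on, $\Lambda$ is fixed.

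We next define the efficiency bound. A \emph{direction} is a triple $\gamma=(\gamma_*,\gamma_0,\gamma_1)$ of infinitely differentiable, compactly supported functions, with $\gamma_*$ defined on $\R^d$ and $\gamma_0,\gamma_1$ on $(0,1)\times\R^d$. We extend the latter two by zero, and put
\[
\gamma^{F,x}(*,s)=\gamma_*(s),\qquad\gamma^{F,x}((j,y),s)=\gamma_j(F_j(y|x),s).
\]
The \emph{information} in a direction is
\[
\I_{F,x}(\gamma)=\frac{f(x)}{p(x)(1-p(x))}\int\gamma_*(s)^2ds+\sum_{j=0}^1q_j(x)\iint\{\partial_u\gamma_j(u,s)\}^2du\,ds .
\]
For $F\in\F_r$, let $\Gamma_F(x)$ be the set of directions such that
\begin{equation}\label{eq:Gamma}
\I_{F,x}(\gamma)\le c_d\equiv\frac{2d}{d+4},\qquad
\sup_{\iota,s}\big\|H(\iota,x)+\nabla_s^2\gamma^{F,x}(\iota,s)\big\|\le\Lambda .
\end{equation}
The \emph{efficient interval} $J_n(\delta,x;F)$ is the smallest closed interval containing
\[
\big\{\Psi_\delta\big(F(x)+\rho\,\gamma^{F,x}(\cdot,0)\big):\gamma\in\Gamma_F(x)\big\}.
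\]
A direction describes a perturbation of height $\rho$ and width $h$ around $x$. The second constraint in \eqref{eq:Gamma} keeps the perturbed DGP in the smoothness class. The first says that its Kullback--Leibler divergence in a sample of size $n$, about $\frac12\I_{F,x}(\gamma)\log n$, does not exceed the logarithm of the number of places where it could be located.

To state a local minimax result, we use the neighborhoods
\[
\mathcal N_n(F)=\Big\{F'\in\F_+:\int_\X\|F'(x)-F(x)\|\,dx\le n^{-2/(d+4)}\Big\}.
\]
The radius is the usual nonparametric rate for integrated error, and it is $o(\rho)$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:iid} and \ref{as:design} hold. Fix a Lipschitz family and $\epsilon>0$. Let $\mathcal B_n(F,x)$ be the event that $\hat J_n(\delta,x)\not\subset J_n(\delta,x;F)\oplus\epsilon\rho$ for some $\delta$. Then
\[
\sup_{F\in\F_r}\sup_{x\in\X_0}P_F(\mathcal B_n(F,x))\to0,\qquad
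\sup_{F\in\F_r}\sup_{F'\in\mathcal N_n(F)}\int_{\X_0}P_{F'}(\mathcal B_n(F,x))\,dx\to0 .
\]
\end{theorem}

The next theorem gives the opposite inclusion for any competitor. A band $\tilde J_n$ of closed intervals is \emph{honest} if
\[
\liminf_n\inf_{F\in\F_+}P_F\big(\Psi_\delta(F(x))\in\tilde J_n(\delta,x)\text{ for all }\delta\text{ and all }x\in\X_0\big)\ge1-\alpha .
\]
It is \emph{local} if $\tilde J_n(\cdot,x)$ depends only on $X_1,\dots,X_n$ and on those $(Y_i,D_i)$ with $|X_i-x|\le b_n$, where $h\le b_n\le hn^{o(1)}$.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions \ref{as:iid} and \ref{as:design} hold. Let $\tilde J_n$ be an honest band for a Lipschitz family, let $(F^n)$ be any sequence in $\F_r$, and let $\epsilon>0$. Define
\[
S_n=\{x\in\X_0:J_n(\delta,x;F^n)\not\subset\tilde J_n(\delta,x)\oplus\epsilon\rho\text{ for some }\delta\}.
\]
Then there are $\tilde F^n\in\mathcal N_n(F^n)$ such that $\limsup_nP_{\tilde F^n}(\vol(S_n)>\epsilon)\le\alpha$. If $\tilde J_n$ is local, one can take $\tilde F^n=F^n$.
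\end{theorem}

Thus no honest band improves on ours to first order throughout $\mathcal N_n(F)$, at either endpoint, for any $\delta$, on a set of covariate values of nonvanishing volume. A local band cannot do so even at the single DGP $F$. For nonlocal bands, the theorem does not exclude superefficiency at $F$ itself. The exceptional probability $\alpha$ is unavoidable, since an honest band may be empty with that probability.

Covering only the true distribution at one effect size is no easier.

\begin{corollary}\label{cor:true}
In the setting of Theorem \ref{thm:lower}, fix $\delta$. Suppose that $[\ell_n(x),u_n(x)]$ contains $F_{\Delta|X}(\delta|x)$ for all $x\in\X_0$ with probability at least $1-\alpha-o(1)$, uniformly over models that satisfy Assumption \ref{as:unc} and have $F\in\F_+$. Then the conclusions of Theorem \ref{thm:lower} hold with $S_n$ replaced by either of the sets
\[
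\{x\in\X_0:\ell_n(x)>\min J_n^L(\delta,x;F^n)+\epsilon\rho\},\qquad
\{x\in\X_0:u_n(x)<\max J_n^U(\delta,x;F^n)-\epsilon\rho\}.
\]
\end{corollary}

We turn to the worst-case length. Let $A_d$ be the infimum of $\int v^2$ over functions on $\R^d$ with $v(0)=1$ and curvature at most one. This optimal recovery constant is positive and finite. For $u_0,u_1\in[0,1]$, define
\begin{equation}\label{eq:tau}
\tau_x(u_0,u_1)=\Big(\frac{c_d\Lambda^{d/2}}{A_d}\Big)^{\frac2{d+4}}
\Bigg\{\sum_{j=0}^1\Big(\frac{u_j(1-u_j)}{q_j(x)}\Big)^{\frac2{d+2}}\Bigg\}^{\frac{d+2}{d+4}} .
\end{equation}

\begin{theorem}\label{thm:minimax}
Suppose that Assumptions \ref{as:iid} and \ref{as:design} hold, let the family be $L$ or $U$, and let $\epsilon>0$.

(i) With probability tending to one uniformly over $\F_+$, the length of $\hat J_n(\delta,x)$ is at most $2\rho\{\tau_x(\frac12,\frac12)+\epsilon\}$ for all $(\delta,x)\in\R\times\X_0$.

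(ii) Let $p$ satisfy Assumption \ref{as:reg}. For every honest band, there are a $\delta$ and a sequence in $\F_+$, with propensity scores $p+O(\rho)$, under which the following has probability at least $1-\alpha-o(1)$: the length at $(\delta,x)$ is at least $2\rho\{\tau_x(\frac12,\frac12)-\epsilon\}$ for all $x\in\X_0$ outside a set of volume $\epsilon$.
\end{theorem}

\subsection{Inference Under Stochastic Dominance}

The set $\Cn$ concerns only the distribution of the observables. Theorem \ref{thm:cover}(ii) therefore holds unchanged, and Theorem \ref{thm:upper} applies to $L$ and $U^e$. For $U^e$, the component $\gamma_*$ accounts for estimating the propensity score. The efficiency bound needs a separate statement because Assumption \ref{as:fsd} restricts the model.

\begin{theorem}\label{thm:endo}
(i) Under Assumptions \ref{as:fsd} and \ref{as:iid}, with probability at least $1-\alpha$,
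\[
\min\hat J_n^L(\delta,x)\le F_{\Delta|X}(\delta|x)\le\max\hat J_n^{U^e}(\delta,x)\quad\text{for all }(\delta,x)\in\R\times\X .
\]
(ii) Let $F^n=F\in\F_r$ be fixed, with $F_1(y|x)<F_0(y|x)$ whenever either value lies in $(0,1)$. Then Theorem \ref{thm:lower} and Corollary \ref{cor:true}, with $U^e$ in place of $U$, remain true when coverage is required only over models that satisfy Assumption \ref{as:fsd}.
\end{theorem}

\section{The Effect of Multiple Optimizers}\label{sec:ties}

We now evaluate the efficient interval for $L$. The results carry over to $U$, because $1-U(\delta;A,B)=L(-\delta;B,A)$. Fix $F\in\F_r$, $x\in\X_0$ and $\delta$. Write $u_1(y)=F_1(y|x)$ and $u_0(y)=F_0(y-\delta|x)$, and let $\mathcal M\subset\bar\R$ be the set of maximizers of $u_1-u_0$. Define
\[
\tau^\pm=\sup_{\gamma\in\Gamma_F(x)}\ \pm\max_{y\in\mathcal M}\{\gamma_1(u_1(y),0)-\gamma_0(u_0(y),0)\}.
\]

\begin{proposition}\label{prop:ties}
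The endpoints of $J_n^L(\delta,x;F)$ are $L(\delta|x)\pm\rho\{\tau^\pm+o(1)\}$. If the Hessians of $F_0(y|\cdot)$ and $F_1(y|\cdot)$ vanish at $x$ for every $y$, then:

(i) $\tau^+=\max_{y\in\mathcal M}\tau_x(u_0(y),u_1(y))$;

(ii) $\tau^-\le\min_{y\in\mathcal M}\tau_x(u_0(y),u_1(y))$, with equality if $\mathcal M$ is a singleton;

(iii) $\tau^-$ is unchanged if $\mathcal M$ is replaced by its smallest and largest elements.
\end{proposition}

Only $\tau^-$ matters for covering the identified set, and the inequality in (ii) can be strict. Let both outcomes be uniform on $[0,1]$ for every $x$, and let $p=1/2$ and $\delta=1/2$. Then $\mathcal M=[1/2,1]$, and the extreme maximizers have $(u_0,u_1)=(0,\frac12)$ and $(\frac12,1)$. The sum in \eqref{eq:tau} is concave in $y\in\mathcal M$, so the minimum in (ii) is $\tau_x(0,\frac12)$. By (iii), $\tau^-$ is the supremum of $\min\{-\gamma_1(\frac12,0),\gamma_0(\frac12,0)\}$. Lemmas \ref{lem:smooth} and \ref{lem:explicit} then give
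\[
\tau^-=2^{-2/(d+4)}\,\tau_x(0,\tfrac12).
\]

For comparison, consider a lower limit for $L(\delta|x)$ formed by maximizing, over $y$, simultaneously honest lower limits for $u_1(y)-u_0(y)$. These linear functionals form a Lipschitz family. By the same two lemmas, their efficient lower endpoints are $u_1(y)-u_0(y)-\rho\tau_x(u_0(y),u_1(y))$. Theorem \ref{thm:lower} therefore shows that such a limit falls short of $L(\delta|x)$ by at least $\rho\{\tau_x(0,\frac12)-o(1)\}$, in the sense of that theorem. This is $2^{2/(d+4)}$ times the shortfall of our band, or about 32 percent more when $d=1$. The likelihood ratio gains by pooling the evidence from the two extreme maximizers.

\section{Conclusion}\label{sec:concl}

We have constructed bands for conditional Makarov bounds that hold in finite samples, jointly over effect sizes and covariate values. They are locally and globally minimax to first order, whether or not the optimizers are unique.

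Two questions remain. The projection in Step 4 is a nonconvex optimization problem, and we have not studied its computation or its numerical performance. In addition, the remainder terms may vanish very slowly, so a second-order theory would be useful for choosing $k_n$ and for refining the critical value.

\appendix
\numberwithin{equation}{section}
\section{Mathematical Proofs}

Put $N=nh^d$, so that $N\rho^2=\log n$. The ranks $V_i=F_{D_i}(Y_i|X_i)$ are i.i.d.\ uniform and independent of $(D_i,X_i)_{i\le n}$. The constant $C$ may change from line to line.

Bounded convex functions are locally Lipschitz. Hence functions with a common bound and a common curvature bound on a ball have a common Lipschitz constant on any smaller concentric ball. In particular, $\|F(x+hs)-F(x)\|=O(h)$ uniformly over $F\in\F$, $x\in\X_0$ and bounded $s$.

\subsection{Proof of Theorem \ref{thm:id}}

The following lemma uses the extremal coupling of \citet{Rus82} and \citet{FNS87}.

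\begin{lemma}\label{lem:couple}
Let $A(\cdot|x)$ and $B(\cdot|x)$ be distribution functions that are jointly continuous on $\bar\R\times\X$. Fix $\delta$ and $\epsilon>0$. There is a conditional law of $(Y_1,Y_0)$ with these marginals such that $F_{\Delta|X}(\delta|x)\le L(\delta;A,B)+\epsilon$ for every $x$. There is another such that $F_{\Delta|X}(\delta|x)\ge U(\delta;A,B)$ for every $x$.
\end{lemma}

\begin{proof}
Fix $\delta'$, suppress $x$, and let $\ell=L(\delta';A,B)$. For $V$ uniform, put $Y_0=B^{-1}(V)$ and $Y_1=A^{-1}((V+\ell)\bmod1)$. If $0<V<1-\ell$, then $B(Y_1-\delta')\ge A(Y_1)-\ell=V$, so $Y_1-Y_0\ge\delta'$. Thus $\Pr(Y_1-Y_0<\delta')\le L(\delta';A,B)$. For the first claim, take $\delta'$ slightly above $\delta$ and use uniform continuity. For the second, exchange the two outcomes and take $\delta'=-\delta$.
\end{proof}

\begin{proof}[Proof of the theorem]
Suppress $x$. Assumption \ref{as:fsd} says exactly that $F_{0|1}$ and $F_{1|0}$ are both at least $F_1$ and at most $F_0$. By Proposition \ref{prop:mak}, applied given $D$,
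\[
pL(\delta;F_1,F_{0|1})+(1-p)L(\delta;F_{1|0},F_0)\le F_{\Delta|X}(\delta)\le pU(\delta;F_1,F_{0|1})+(1-p)U(\delta;F_{1|0},F_0).
\]
Both functionals increase in their first distribution and decrease in their second. The left side is therefore smallest at $(F_{0|1},F_{1|0})=(F_0,F_1)$, where it equals $L(\delta|x)$. The right side is largest at $(F_{0|1},F_{1|0})=(F_1,F_0)$, where it equals $U^e(\delta|x)$. Both choices satisfy Assumption \ref{as:fsd}. Applying Lemma \ref{lem:couple} in each treatment group shows that the bounds are approached at any given $x$. When $F\in\F$, they are approached uniformly in $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}

\begin{lemma}\label{lem:interp}
Let $v$ have curvature at most $A$ on $s+[-r,r]^d$. Suppose that each of the $2^d$ closed subcubes with side $r$ and vertex $s$ carries a probability measure under which the mean of $v$ lies in $[-t,t]$. Then $|v(s)|\le t+Adr^2/2$.
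\end{lemma}

\begin{proof}
Choose a point with $v\le t$ in each subcube. The convex hull of these points contains $s$, because any affine function vanishing at $s$ is nonpositive on one of the subcubes. Convexity of $v+A|\cdot-s|^2/2$ gives $v(s)\le t+Adr^2/2$. The same argument applies to $-v$.
\end{proof}

\begin{proof}[Proof of part (i)]
Let $S$ be a sum of $m$ independent Bernoulli variables with $\mathbb ES=\nu$, and let $Z=\varphi(S,\nu)+\varphi(m-S,m-\nu)$. Theorem 1 of \citet{Hoe63}, applied to each tail, gives
\begin{equation}\label{eq:chernoff}
\Pr(Z>t)\le2e^{-t}.
\end{equation}
Since $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$, we also have $\Pr(|\sqrt S-\sqrt\nu|>t)\le2e^{-t^2}$.

Consider \eqref{eq:screen} with $G=F$. Rectangles select at most $n^{2d}$ distinct nonempty subsets of the sample. For the first inequality, condition on the covariates. For the second, also condition on the treatments, fix $(j,Q)$, and divide $\bar\R$ into $n_j(Q)$ intervals with $\nu_j^F(Q,\cdot)=1$. At most $n^2$ intervals are unions of these. Any other interval lies between two such unions, the inner one possibly empty, whose expected counts differ from its own by at most 2. Taking $t=\kappa-\sqrt2$, we find that \eqref{eq:screen} fails with probability at most $8n^{2d+2}e^{-t^2}=\alpha/n$.

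Next, \eqref{eq:chernoff} implies $\mathbb Ee^{\lambda Z}\le2/(1-\lambda)$ for $0<\lambda<1$. Given the covariates, the treatment terms of $T(W;F)$ are independent across small cubes, and each cube contributes one variable of the form $Z$. Given also the treatments, the rank counts form independent multinomial vectors. As in \citet{Agr20}, the chain rule for relative entropy writes each multinomial term as a sum of $k-1$ terms. The $l$th is the variable $Z$ for the $l$th count, which is binomial given the earlier counts. There are at most $K$ terms in total, so $\mathbb Ee^{\lambda T(W;F)}\le\{2/(1-\lambda)\}^K$. Markov's inequality and a union bound give $P_F(\max_WT(W;F)>t_n)\le\alpha/2$. Hence $P_F(F\in\Cn)\ge1-\alpha$. The other claims follow from Step 4 and Proposition \ref{prop:mak}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\mathcal E_n$ be the event on which:
\begin{enumerate}
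\item[(a)] $F$ satisfies \eqref{eq:screen};
\item[(b)] $|r_j^F(Q,I)^{1/2}-\{n_j(Q)\vol(I)\}^{1/2}|\le\kappa$ for both $j$, all rectangles $Q$ and all intervals $I\subset[0,1]$;
\item[(c)] $|n_j(Q)/(n\int_Qq_j)-1|\le1/\log n$ for both $j$ and all small cubes $Q\subset\X$.
\end{enumerate}
The argument for (a), applied to the ranks, also gives (b). The expected counts in (c) are at least a positive power of $n$, so (c) follows from \eqref{eq:chernoff} and a union bound. Thus $P_F(\mathcal E_n)\to1$ uniformly in $\Lambda$ and $F\in\F_+$.

On $\mathcal E_n$, every $G\in\Cn$ satisfies $|\sqrt{\nu^G}-\sqrt{\nu^F}|\le2\kappa$ for each expected count in \eqref{eq:screen}. Hence
\begin{equation}\label{eq:nu}
|\nu^G-\nu^F|\le4\kappa\sqrt{\nu^F}+4\kappa^2 .
\end{equation}
By (c), a cube with side $h$ and a vertex in $\X_0$ contains at least $N/C$ observations from each group. By \eqref{eq:nu}, the mean of $G(\iota|\cdot)-F(\iota|\cdot)$ over the relevant observations in the cube is then at most $C\rho$ in absolute value. Apply Lemma \ref{lem:interp} with $r=h$ and $A=2\Lambda$.
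\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

A \emph{weak direction} is a triple of continuous functions, $\gamma_*$ on $\R^d$ and $\gamma_0,\gamma_1$ on $[0,1]\times\R^d$, with the following properties. Each has curvature at most $2\Lambda$ in $s$, $\gamma_*\in L^2$, and $\gamma_j(1,\cdot)=0$. Moreover, there are $\dot\gamma_j\in L^2$ such that $\gamma_j(u,\cdot)=\int_0^u\dot\gamma_j(w,\cdot)dw$ almost everywhere, for each $u$. Information is defined with $\dot\gamma_j$ in place of $\partial_u\gamma_j$.

Every element of $\Gamma_F(x)$ is a weak direction, since $F_j(\cdot|x)$ maps $\bar\R$ onto $[0,1]$. Let $\Gamma_F^\eta(x)$ be the set of directions that satisfy \eqref{eq:Gamma} with $c_d-\eta$ and $\Lambda-\eta$ in place of $c_d$ and $\Lambda$. The first lemma reduces both the upper and the lower bound to finitely many directions.

\begin{lemma}\label{lem:smooth}
For each $\epsilon>0$, there are $\eta>0$, $R<\infty$, and a finite set $\mathcal G$ of directions vanishing for $s\notin[-R,R]^d$, with the following property. Let $F\in\F_r$ and $x\in\X_0$, and let $\gamma$ be a weak direction with $\I_{F,x}(\gamma)\le c_d+\eta$. Suppose that some function $g$ on $\Y\times[-R,R]^d$ satisfies $|g-\gamma^{F,x}|\le\eta$, and that each map
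\[
s\mapsto g(\iota,s)+s^tH(\iota,x)s/2
\]
has curvature at most $\Lambda$. Then some $\tilde\gamma\in\mathcal G\cap\Gamma_F^\eta(x)$ satisfies $\|\tilde\gamma^{F,x}(\cdot,0)-\gamma^{F,x}(\cdot,0)\|\le\epsilon$.
\end{lemma}

\begin{proof}
We take $\eta\le1$ and $R\ge2$. All constants are uniform in $(F,x,\gamma)$. The $L^2$ norms of $\gamma_*$ and $\gamma_j(u,\cdot)$ are bounded. Lemma \ref{lem:interp} with $r=1$ therefore shows that $\gamma$ is bounded, and hence Lipschitz in $s$.

First, convolve $\gamma$ in $s$ with a smooth probability density $\omega$ supported in the unit ball. Choose its support so small that the result $\gamma'$ is within $\epsilon/4$ of $\gamma$. Information does not increase. By the Cauchy--Schwarz inequality, each $s$-derivative of $\gamma'$ is bounded and H\"older continuous of order $1/2$ in $u$, with constants depending on $\omega$ and on the order of the derivative. Convolution preserves curvature bounds. Comparison with $\omega*g$ thus gives
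\[
\|H(\iota,x)+\nabla_s^2(\gamma')^{F,x}(\iota,s)\|\le\Lambda+C_\omega\eta\qquad\text{for }s\in[-R/2,R/2]^d .
\]

Second, let $\chi$ be smooth and supported in $[-1/2,1/2]^d$, with $0\le\chi\le1=\chi(0)$. Put $\gamma''=(1-a)\chi(s/R)\gamma'$, where $a\in(0,1)$ is so small that values at $s=0$ change by at most $\epsilon/4$. Information is at most $(1-a)^2(c_d+\eta)$. Up to an error of norm $C/R$, the matrix $H+\nabla_s^2\gamma''$ is a convex combination of $H+\nabla_s^2\gamma'$ and $H$, with weight at least $a$ on $H$. Its norm is therefore at most
\[
\Lambda-a(\Lambda-\Lambda_0)+C_\omega\eta+C/R .
\]
Fix $R$ large. For all small $\eta$, both constraints in \eqref{eq:Gamma} now hold with a margin that does not depend on $\eta$.

Third, extend $\gamma_j''$ by zero outside $u\in[0,1]$. Contract the $u$-axis toward $1/2$ by the factor $1-4b$, and convolve in $u$ with a smooth density on $[-b,b]$. This multiplies information by at most $(1-4b)^{-1}$. It changes the function and its $s$-Hessian by $O(\sqrt b)$, and its $u$-support lies in $[b,1-b]$.

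For fixed $b$, the resulting directions have a common compact support and uniformly bounded derivatives up to order three. They are therefore totally bounded in the $C^2$ norm. Choose $b$ small, let $\mathcal G$ be a sufficiently fine finite net, and finally choose $\eta$ small.
\end{proof}

The second lemma describes the limit points of the confidence set. Given $x\in\X_0$ and a dyadic cube $B\subset\R^d$, let $B_n$ be the union of the small cubes contained in $x+hB$. This union is a rectangle. For a dyadic interval $I\subset[0,1]$, define the normalized errors
\[
e_n(B)=\frac{n_1(B_n)-\nu_1^F(B_n)}{\rho N},\qquad
e_{jn}(B,I)=\frac{r_j^F(B_n,I)-n_j(B_n)\vol(I)}{\rho N}.
\]
On $\mathcal E_n$, each of them is bounded in $n$.

\begin{lemma}\label{lem:limit}
For each $n$ in an infinite set, take $F\in\F_+$, $x\in\X_0$, a sample in $\mathcal E_n$, and $G\in\Cn$, all possibly depending on $n$. Put
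\[
g_n(\iota,s)=\{G(\iota|x+hs)-F(\iota|x+hs)\}/\rho .
\]
Along a subsequence, $(f(x),p(x))$ converges and there is a continuous triple $\gamma$ with $g_n-\gamma^{F,x}\to0$, uniformly in $\iota$ and in bounded $s$. Let $\I$ denote information with the limiting weights.

(i) If each normalized error tends to zero, then $\gamma$ is a weak direction and $\I(\gamma)\le c_d$.

(ii) If $G'\in\Cn$ is a second sequence, with limit $\gamma'$, then $(\gamma-\gamma')/2$ is a weak direction with curvature at most $\Lambda$ and information at most $c_d$.
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} Pass to a subsequence along which $f(x)$, $p(x)$ and $q_j(x)$ converge, and call the limits $f$, $p$ and $q_j$. By (c) and $k\to\infty$,
\begin{equation}\label{eq:design}
n_j(x+hB)=N\{q_j\vol(B)+o(1)\},
\end{equation}
uniformly over rectangles $B$ in a bounded set. The proof of Theorem \ref{thm:cover}(ii), applied to a slightly larger compact set, shows that $g_n$ is bounded for bounded $s$. Its curvature is at most $2\Lambda$, so it is also locally Lipschitz in $s$, uniformly in $n$ and $\iota$.

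Let $y<y'$ and $w=F_j(y'|x)-F_j(y|x)$. On a cube $Q$ of side $rh$ within distance $O(h)$ of $x$, we have $\nu_j^F(Q,(y,y'])=n_j(Q)\{w+o(1)\}$. Use \eqref{eq:nu}, \eqref{eq:design}, and Lemma \ref{lem:interp} with $A=4\Lambda$. For each fixed $r>0$, this gives
\begin{equation}\label{eq:equi}
|g_n((j,y'),s)-g_n((j,y),s)|\le Cr^{-d/2}\sqrt w+2d\Lambda r^2+o(1),
\end{equation}
uniformly in $y$, $y'$ and bounded $s$.

Choose $y_n(u)$ with $F_j(y_n(u)|x)=u$, taking $y_n(0)=-\infty$ and $y_n(1)=\infty$. By \eqref{eq:equi}, the functions $g_n((j,y_n(u)),s)$ are asymptotically equicontinuous in $(u,s)$. Along a subsequence, they converge locally uniformly to a continuous function $\gamma_j$, and $g_n(*,\cdot)$ converges to a function $\gamma_*$. Taking $w=0$ in \eqref{eq:equi} shows that $g_n-\gamma^{F,x}\to0$. The limit has curvature at most $2\Lambda$, and $\gamma_j(0,\cdot)=\gamma_j(1,\cdot)=0$.

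\emph{Step 2: counts.} Let $s_i=(X_i-x)/h$. For observations with $D_i=j$ and bounded $s_i$, we have $F_j(Y_i|x)=V_i+O(h)$. Hence, uniformly,
\[
G_j(Y_i|X_i)=V_i+\rho\{\gamma_j(V_i,s_i)+o(1)\}.
\]
Fix $u\in(0,1)$ and $\eta>0$. Split $B$ into finitely many rectangles, on each of which $\gamma_j(u,\cdot)$ is within $\eta$ of a constant $a$. On such a rectangle, for large $n$,
\[
\mathbf 1\{V_i\le u-\rho(a+2\eta)\}\le\mathbf 1\{G_j(Y_i|X_i)\le u\}\le\mathbf 1\{V_i\le u-\rho(a-2\eta)\}.
\]
By (b), the number of ranks in an interval of length $O(\rho)$ differs from its conditional mean by $O(\kappa\sqrt{\rho N}+\kappa^2)=o(\rho N)$. Sum over the rectangles and let $\eta\downarrow0$. This gives
\[
r_j^G(B_n,[0,u])-r_j^F(B_n,[0,u])=-\rho N\Big\{q_j\int_B\gamma_j(u,s)ds+o(1)\Big\}.
\]
For an interval $I$ with endpoints $u<u'$, write $\gamma_j[B,I]=\int_B\{\gamma_j(u',s)-\gamma_j(u,s)\}ds$. The total rank counts under $F$ and $G$ are equal, so the endpoints 0 and 1 contribute nothing. We conclude that
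\begin{align*}
r_j^G(B_n,I)-n_j(B_n)\vol(I)&=\rho N\{e_{jn}(B,I)-q_j\gamma_j[B,I]+o(1)\},\\
n_1(B_n)-\nu_1^G(B_n)&=\rho N\Big\{e_n(B)-f\int_B\gamma_*+o(1)\Big\},
\end{align*}
where the second line follows directly from \eqref{eq:design}.

\emph{Step 3: information.} Fix finitely many disjoint dyadic cubes $B$ and a dyadic partition of $[0,1]$. For large $n$, one window contains all the $B_n$, and each interval of the partition is a union of the $I_l$. The function $\varphi$ is nonnegative, convex and homogeneous of degree one. Discarding or merging cells therefore cannot increase $T(W;G)$. Moreover, $\varphi(a,b)=(1+o(1))(a-b)^2/(2b)$ as $a/b\to1$. Since $M=O(h^{-d})$ and $K=o(\log n)$, we have $2t_n\le(c_d+o(1))\log n$. Thus $T(W;G)\le t_n$ implies
\begin{equation}\label{eq:energy}
\sum_B\frac{\{e_n(B)-f\int_B\gamma_*\}^2}{fp(1-p)\vol(B)}
+\sum_{j,B,I}\frac{\{e_{jn}(B,I)-q_j\gamma_j[B,I]\}^2}{q_j\vol(B)\vol(I)}\le c_d+o(1).
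\end{equation}

In case (i), the errors drop out. Consider the step functions with values $\int_B\gamma_*/\vol(B)$ on $B$ and $\gamma_j[B,I]/\{\vol(B)\vol(I)\}$ on $I\times B$. By \eqref{eq:energy}, their squared $L^2$ norm, with the weights in $\I$, is at most $c_d$. Refine the partitions, let the cubes exhaust $\R^d$, and take a weak limit $(\gamma_*,\dot\gamma_0,\dot\gamma_1)$. It obeys the same bound, and $\int_{I\times B}\dot\gamma_j=\gamma_j[B,I]$ for all dyadic $I$ and $B$. The integral representation of $\gamma_j(u,\cdot)$ follows for dyadic $u$, and then for all $u$ by continuity.

In case (ii), \eqref{eq:energy} holds for $\gamma$ and $\gamma'$ with the same errors. By the triangle inequality, it holds for $(\gamma-\gamma')/2$ with zero errors, and the preceding argument applies. The curvature bound holds because $(G-G')/2$ has curvature at most $\Lambda$.
\end{proof}

\begin{proof}[Proof of the theorem]
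Consider sequences $F\in\F_r$, $F'\in\F_+$ and $x\in\X_0$ such that
\begin{equation}\label{eq:close}
\|F'(x+hs)-F(x+hs)\|=o(\rho)\quad\text{uniformly in bounded }s.
\end{equation}
We show that $P_{F'}(\mathcal B_n(F,x))\to0$. Taking $F'=F$ then proves the first assertion.

Under $F'$, each normalized error has mean zero and variance $O(1/\log n)$. There are countably many of them. A diagonal argument gives events $\mathcal E_n'\subset\mathcal E_n$, with probability tending to one, on which each error is bounded by a deterministic null sequence. It suffices to show that $\mathcal E_n'\cap\mathcal B_n(F,x)$ is empty for large $n$.

Suppose it is not. By the Lipschitz property, there is an $\epsilon'>0$ such that, for infinitely many $n$, some sample in $\mathcal E_n'$ and some $G\in\Cn$ satisfy
\begin{equation}\label{eq:far}
\|G(x)-F(x)-\rho\tilde\gamma^{F,x}(\cdot,0)\|>2\epsilon'\rho\quad\text{for all }\tilde\gamma\in\Gamma_F(x).
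\end{equation}
Apply Lemma \ref{lem:limit}(i) with true parameter $F'$. It gives a weak direction $\gamma$ with $\I_{F,x}(\gamma)\le c_d+o(1)$. Define
\[
g(\iota,s)=\{G(\iota|x+hs)-F(\iota|x)-hs^t\nabla F(\iota|x)\}/\rho-s^tH(\iota,x)s/2 .
\]
Then $g(\iota,s)+s^tH(\iota,x)s/2$ has curvature at most $\Lambda$. By Taylor's theorem, Assumption \ref{as:reg} and \eqref{eq:close}, we have $g-g_n\to0$. By continuity, $\gamma^{F',x}-\gamma^{F,x}\to0$. Both limits are uniform in $\iota$ and bounded $s$. Lemma \ref{lem:smooth}, with tolerance $\epsilon'$, therefore applies for large $n$. Since $G(x)=F(x)+\rho g(\cdot,0)$, its conclusion contradicts \eqref{eq:far}.

For the second assertion, take any sequences $F\in\F_r$ and $F'\in\mathcal N_n(F)$. Let $a_n=n^{-2/(d+4)}/\rho\to0$, and choose $R_n\to\infty$ with $R_n^da_n\to0$. Put
\[
m_n(x)=\rho^{-1}\int_{[-R_n,R_n]^d}\|F'(x+hs)-F(x+hs)\|\,ds .
\]
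Fubini's theorem gives $\int_{\X_0}m_n\le(2R_n)^da_n$. Hence $m_n\le(R_n^da_n)^{1/2}$ outside a set of vanishing volume. For bounded $s$ and any fixed $r>0$, Lemma \ref{lem:interp} bounds the left side of \eqref{eq:close} by $\rho\{r^{-d}m_n(x)+d\Lambda r^2\}$. Thus \eqref{eq:close} holds along every sequence of points outside the exceptional sets. The integrand in the theorem tends to zero uniformly there, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Write $F=F^n$, and let $C_\Psi$ be the Lipschitz constant of the family. Take $\eta$, $R$ and $\mathcal G$ from Lemma \ref{lem:smooth} with tolerance $\epsilon/(2C_\Psi)$. Call $(z,\gamma)$ \emph{admissible} if $z\in\X_0$ and $\gamma\in\mathcal G\cap\Gamma_F^\eta(z)$. All estimates below are uniform over admissible pairs.

\emph{Step 1: perturbations.} For an admissible pair, define
\[
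F^{z,\gamma}(\iota|x)=F(\iota|x)+\rho\,\gamma^{F,x}(\iota,(x-z)/h).
\]
For large $n$, the map $u\mapsto u+\rho\gamma_j(u,s)$ is increasing and fixes 0 and 1. The perturbed functions are thus continuous distribution functions. For $s=(x-z)/h\in[-2R,2R]^d$, the chain rule and $\rho=h^2$ give
\[
\nabla_x^2F^{z,\gamma}(\iota|x)=H(\iota,x)+\nabla_s^2\gamma^{F,x}(\iota,s)+O(h)=H(\iota,z)+\nabla_s^2\gamma^{F,z}(\iota,s)+o(1).
\]
The norm of this matrix is at most $\Lambda$ for large $n$. Convexity on a segment is a local property, so $F^{z,\gamma}\in\F_+$. The same holds when several perturbations with disjoint supports are added to $F$.

The likelihood ratio of $P_{F^{z,\gamma}}$ to $P_F$ is $\mathcal L(z,\gamma)=\prod_i(1+\zeta_i)$, where, with $s_i=(X_i-z)/h$,
\[
1+\zeta_i=\Big\{1+\rho\gamma_*(s_i)\frac{D_i-p(X_i)}{p(X_i)(1-p(X_i))}\Big\}\{1+\rho\,\partial_u\gamma_{D_i}(V_i,s_i)\}.
\]
Under $P_F$, we have $\mathbb E\zeta_i=0$, $|\zeta_i|\le C\rho$ and $n\mathbb E\zeta_i^2=\{\I_{F,z}(\gamma)+o(1)\}\log n$. Hence $\log\mathcal L(z,\gamma)$ has mean at least $-\{c_d-\eta+o(1)\}(\log n)/2$ and variance $O(\log n)$. By Chebyshev's inequality,
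\begin{equation}\label{eq:LR}
P_F\big(\mathcal L(z,\gamma)\ge n^{-c_d/2+\eta/4}\big)\to1 .
\end{equation}

Call an admissible pair \emph{excluded} if $\Psi_\delta(F^{z,\gamma}(z))\notin\tilde J_n(\delta,z)$ for some $\delta$. Every $z\in S_n$ belongs to an excluded pair. Indeed, there are then $\delta$ and $\gamma\in\Gamma_F(z)$ such that $\Psi_\delta(F(z)+\rho\gamma^{F,z}(\cdot,0))$ is farther than $\epsilon\rho$ from $\tilde J_n(\delta,z)$. Lemma \ref{lem:smooth} with $g=\gamma^{F,z}$ replaces $\gamma$ by an admissible direction and moves this value by at most $\epsilon\rho/2$.

\emph{Step 2: a prior.} If the band is not assumed to be local, put $b_n=h$. Partition $\R^d$ into cubic blocks of side $w=b_n\log n$, so that $w^{-d}=n^{c_d/2-o(1)}$. Independently across blocks, declare each block \emph{active} with probability $\pi=1/\log n$. In an active block, draw $z$ uniformly from the block and $\gamma$ uniformly from $\mathcal G$. Insert the perturbation if $(z,\gamma)$ is admissible and $z+h[-R,R]^d$ lies in the block.

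The resulting parameter $\tilde F$ satisfies
\[
\int\|\tilde F-F\|\le C\rho(h/w)^d\le C\rho/\log n=o(n^{-2/(d+4)}).
\]
Thus $\tilde F\in\mathcal N_n(F)$ for large $n$. Let $\bar P$ be the joint law of the prior draws and the sample.

The likelihood ratio factors across blocks, so the draws in different blocks remain independent under the posterior. Let $\bar{\mathcal L}$ be the prior mean of the factor for a given block. The posterior density of inserting $(z,\gamma)$ in that block, when insertion is permitted, is
\[
\frac{\pi\,\mathcal L(z,\gamma)}{\#\mathcal G\;w^d\,\bar{\mathcal L}}.
\]
Under $P_F$, the variable $\bar{\mathcal L}-(1-\pi)$ is nonnegative with mean $\pi$. Hence $P_F(\bar{\mathcal L}>2)\le\pi$.

Call $z\in\X_0$ \emph{good} if $z+h[-R,R]^d$ lies in its block, that block has $\bar{\mathcal L}\le2$, and the event in \eqref{eq:LR} occurs for every admissible $(z,\gamma)$. The first condition fails on a set of vanishing volume. The other two depend only on the observations in one block, whose laws under $\bar P$ and $P_F$ are within $\pi$ in total variation. The volume of the points that are not good therefore tends to zero in $\bar P$-mean.

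\emph{Step 3: coverage.} Fix $\epsilon_1>0$. Suppose that the good points of $S_n$ have volume at least $\epsilon_1/2$. Summed over blocks, the posterior probabilities of containing an excluded pair are then at least
\[
\frac{\pi\epsilon_1}{4\,\#\mathcal G}\,w^{-d}n^{-c_d/2+\eta/4}=n^{\eta/4-o(1)}\to\infty .
\]
By independence, the posterior probability that some inserted pair is excluded tends to one, uniformly over such samples. In that case the band fails to cover under $\tilde F$. By honesty, failure has $\bar P$-probability at most $\alpha+o(1)$. Therefore
\begin{equation}\label{eq:bayes}
\limsup_n\bar P(\vol(S_n)>\epsilon_1)\le\alpha .
\end{equation}
Take $\epsilon_1=\epsilon$, and choose a draw $\tilde F^n$ for which this probability does not exceed its prior average. This proves the first claim.

For a local band, couple the samples under $\bar P$ and $P_F$ so that they have the same covariates and agree outside the active blocks. The two bands agree at every point farther than $b_n$ from all active blocks. The remaining points of $\X_0$ have expected volume at most $3^d\pi\vol(\X_0)\to0$. The second claim follows from \eqref{eq:bayes} with $\epsilon_1=\epsilon/2$.
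\end{proof}

\subsection{Proof of Corollary \ref{cor:true}}

\begin{proof}
For each $F\in\F_+$ and each $n$, Lemma \ref{lem:couple} gives a model satisfying Assumption \ref{as:unc} in which $F_{\Delta|X}(\delta|x)\le L(\delta|x)+\epsilon\rho/2$ for all $x$. The law of the sample depends only on $F$. Hence $[\ell_n(x)-\epsilon\rho/2,\infty)$ is an honest band for the single functional $L(\delta|x)$. Apply Theorem \ref{thm:lower} to it with $\epsilon/2$ in place of $\epsilon$. The upper endpoint is treated in the same way.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:ties} and Theorem \ref{thm:minimax}}

\begin{lemma}\label{lem:explicit}
Fix $u_0,u_1\in[0,1]$ and put $\sigma_j^2=u_j(1-u_j)/q_j(x)$. Consider the pairs $(\gamma_0(u_0,0),\gamma_1(u_1,0))$ generated by weak directions with curvature at most $\Lambda$ and information at most $c_d$. Their closure is the set
\[
\Big\{(a_0,a_1):\sum_j|a_j|^{(d+4)/2}/\sigma_j^2\le c_d\Lambda^{d/2}/A_d\Big\},
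\]
with $a_j=0$ if $\sigma_j=0$. The same is true if one requires $\gamma_*=0$. The maximum of $|a_0|+|a_1|$ on this set is $\tau_x(u_0,u_1)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:interp} with small $r$ shows that $A_d>0$. By scaling, the infimum of $\int v^2$ over functions with $v(0)=a$ and curvature at most $\Lambda$ is $A_d|a|^{(d+4)/2}\Lambda^{-d/2}$. For almost every $s$,
\[
\gamma_j(u_j,s)^2=\Big\{\int_0^1(\mathbf 1\{u\le u_j\}-u_j)\dot\gamma_j(u,s)du\Big\}^2\le u_j(1-u_j)\int_0^1\dot\gamma_j(u,s)^2du .
\]
Integrating over $s$ gives one inclusion. For $0<u_j<1$, equality holds when $\gamma_j(u,s)=v_j(s)\min\{u/u_j,(1-u)/(1-u_j)\}$. Taking $v_j$ nearly extremal gives the other inclusion. The value of the maximum follows from H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ties}]
For $\gamma\in\Gamma_F(x)$ and every $r>0$, Lemma \ref{lem:interp} gives
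\[
|\gamma_j(u',0)-\gamma_j(u,0)|\le Cr^{-d/2}|u'-u|^{1/2}+2d\Lambda r^2 .
\]
The functions $y\mapsto\gamma_1(u_1(y),0)-\gamma_0(u_0(y),0)$ are thus bounded and equicontinuous on $\bar\R$. By boundedness, the maximizers of the perturbed objective eventually lie in any given neighborhood of $\mathcal M$, uniformly in $\gamma$. By equicontinuity, the perturbed bound is
\[
L(\delta|x)+\rho\max_{y\in\mathcal M}\{\gamma_1(u_1(y),0)-\gamma_0(u_0(y),0)\}+o(\rho),
\]
again uniformly in $\gamma$. This proves the first claim.

Now suppose that the Hessians vanish. We may set $\gamma_*=0$. By Lemma \ref{lem:smooth}, the suprema $\tau^\pm$ may be taken over weak directions with curvature at most $\Lambda$ and information at most $c_d$. Parts (i) and (ii) follow from Lemma \ref{lem:explicit}.

For (iii), let $y^-=\min\mathcal M$ and $y^+=\max\mathcal M$. Replace $\gamma_j(\cdot,s)$ by its linear interpolant at $0$, $u_j(y^-)$, $u_j(y^+)$ and $1$. This increases neither information nor curvature, and it preserves the values at $y^\pm$. Since $u_1-u_0$ is constant on $\mathcal M$, each $y\in\mathcal M$ has $u_j(y)=(1-\lambda)u_j(y^-)+\lambda u_j(y^+)$ with the same $\lambda\in[0,1]$ for both $j$. After interpolation, the maximum over $\mathcal M$ is therefore attained at $y^-$ or $y^+$. So replacing $\mathcal M$ by $\{y^-,y^+\}$ cannot increase $\tau^-$, and it clearly cannot decrease it.
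\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
For (i), we show that the bound holds on $\mathcal E_n$ for all large $n$. Otherwise there are sequences of $F$, $x$, $\delta$, samples in $\mathcal E_n$, and $G,G'\in\Cn$ for which the two values of the Makarov bound differ by more than $2\rho\{\tau_x(\frac12,\frac12)+\epsilon\}$. Let $\beta=(\gamma-\gamma')/2$ be as in Lemma \ref{lem:limit}(ii). The difference is at most
\[
2\rho\Big\{\max_u|\beta_0(u,0)|+\max_u|\beta_1(u,0)|+o(1)\Big\}.
\]
The function $\tau_x$ is largest at $(\frac12,\frac12)$. Lemma \ref{lem:explicit}, with the limiting weights, bounds the last display by $2\rho\{\tau_x(\frac12,\frac12)+o(1)\}$. This is a contradiction.

For (ii), let $F_0=F_1=\Phi$, the standard normal distribution function, for every $x$. For $\delta>0$, the unique maximizer in $L$ is $y=\delta/2$. By Proposition \ref{prop:ties}, the efficient interval has length $2\rho\{\tau_x(\Phi(-\delta/2),\Phi(\delta/2))+o(1)\}$. Its proof shows that the remainder is uniform in $x\in\X_0$, because here the objective does not depend on $x$. Take $\delta$ small and apply Theorem \ref{thm:lower} with $\epsilon/2$. The perturbations in its proof change $p$ by $O(\rho)$. For $U$, use $-\delta$.
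\end{proof}

\subsection{Proof of Theorem \ref{thm:endo}}

\begin{proof}
Part (i) follows from Theorems \ref{thm:id} and \ref{thm:cover}(i).

For (ii), the proof of Theorem \ref{thm:lower} uses honesty only at the prior draws $\tilde F$. There is a $b>0$ such that $\gamma_0$ and $\gamma_1$ vanish for $u\notin[b,1-b]$, for every $\gamma\in\mathcal G$. The set of $(y,x)$ at which $F_0$ or $F_1$ lies in $[b,1-b]$ is compact, and $F_0-F_1$ is bounded away from zero on it. Hence $\tilde F_1\le\tilde F_0$ for large $n$. Each $\tilde F$ therefore arises from a model satisfying Assumption \ref{as:fsd}, and the proof applies. For Corollary \ref{cor:true}, use the models constructed in the proof of Theorem \ref{thm:id}, which approach $L$ and $U^e$ uniformly in $x$.
\end{proof}

\end{document}
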